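\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}

\title{Flux Inferrability in Gray-box Conservation Laws:\\
A Short Proof Using the Mass Balance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The unknown flux of a conservation law can be fitted by matching the solution of a trial model to an observed solution. Chen and Wang justify this procedure for scalar laws by an inferrability theorem: solutions that stay close have fluxes whose derivatives are close. Their proof intersects the characteristics of the two equations and treats shock formation separately. This article gives a direct proof of a few lines. The mass balance on an interval bounds the increments of the flux error, and the mean value theorem then bounds its derivative. Shocks need no separate treatment. The thresholds are explicit, they are uniform over fluxes with a common bound on the second derivative, and the conclusion holds on the whole range of the initial condition. An example shows that a Lipschitz bound on the fluxes alone cannot give uniform thresholds.
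\end{abstract}

\noindent\textbf{Notations}
\begin{itemize}\itemsep0pt
\item $F,\ \tilde F$: the gray-box flux and the twin-model flux,
\item $E=\tilde F-F$: the flux error,
\item $u,\ \tilde u$: the two solutions, both starting from $u_0$,
\item $L_u,\ L_F$: positive Lipschitz constants for $u_0$ and for the two fluxes,
\item $I$: a compact interval in space, of length $\ell$,
\item $J=u_0(I)$: the interval of initial values on $I$, of length $r$,
\item $B_u$: the values that $u_0$ takes with a slope of magnitude at least $\gamma$.
\end{itemize}

\section{Motivation}

A gray-box simulator outputs the space-time solution of a conservation law, but hides its flux and has no adjoint. Chen and Wang \cite{CW} proposed to train a second simulator, the twin model, on that output, and to compute gradients with the adjoint of the twin model; see also \cite{Chen}. The adjoint equation involves the derivative of the flux, whereas the training compares only solutions. The method therefore needs a guarantee that matching the solutions also matches the flux derivatives.

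The main theoretical result of \cite{CW}, its Theorem 1, gives this guarantee for one equation in one space dimension. This article proves the theorem from conservation itself. The mass that an interval gains in a short time measures the difference between the fluxes at its two ends. Two models with nearly the same solution gain nearly the same mass, so their fluxes have nearly the same increments.

\section{Problem Formulation}
\label{sec:formulation}

Consider the initial value problems
\begin{equation}
u_t+F(u)_x=0,\qquad \tilde u_t+\tilde F(\tilde u)_x=0,\qquad
u(0,x)=\tilde u(0,x)=u_0(x),\qquad x\in\mathbb R .
\label{eq:pde}
\end{equation}
In \cite{CW}, $u_0$ is bounded, differentiable and $L_u$-Lipschitz, with bounded support. The fluxes are twice differentiable and $L_F$-Lipschitz. For a given $\gamma>0$, the set
\[
B_u=\{u_0(x):\ |u_0'(x)|\ge\gamma\}
\]
is non-empty and measurable. The statement to be proved is the following.
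\begin{quote}
\textbf{Inferrability} \cite[Theorem 1]{CW}. \emph{Given $\epsilon>0$, one can find $\delta>0$ and $T>0$ for which $|\tilde u-u|<\delta$ on $[0,T]\times\mathbb R$ implies $|\tilde F'-F'|<\epsilon$ on $B_u$.}
\end{quote}

Because shocks can form, solutions are understood as the entropy solutions of Kru\v zkov \cite{Kruzhkov}. These coincide with the classical solutions while the latter exist. Inequalities for a solution are meant at each time for almost every $x$.

Two classical properties of $u$, and likewise of $\tilde u$, are used. The first is the mass balance: for each $T>0$ and almost all $a,b$,
\begin{equation}
\int_a^b\big(u(T,x)-u_0(x)\big)\,dx=\int_0^T\big(F(u(t,a))-F(u(t,b))\big)\,dt .
\label{eq:balance}
\end{equation}
The second expresses that values travel no faster than $L_F$:
\begin{equation}
|u(t,x)-u_0(x)|\le L_uL_F\,t .
\label{eq:speed}
\end{equation}
For a smooth solution, \eqref{eq:balance} is the integrated equation, and \eqref{eq:speed} is immediate from $u=u_0(x-tF'(u))$. For completeness, Appendix \ref{app:facts} derives both from the definition of an entropy solution.

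\section{Literature Review}

I first review the work on flux identification, and then the existing proof of inferrability.

\subsection{Review of Flux Identification}

James and Sep\'ulveda \cite{JS} and Castro and Zuazua \cite{CZ} identify a flux by minimizing a solution mismatch. Kang and Tanuma \cite{KT} recover a convex flux from the path of a shock. A recent survey is \cite[Section 3.3.3]{Ren}. The opposite implication, that close fluxes produce close solutions, is studied for example in \cite{BC}.

The earlier work closest in method is that of Holden, Priuli and Risebro \cite[Theorem 2.2]{HPR}. They choose a family of Riemann data and obtain each increment of the flux from an integral of the corresponding solution profile. The proof below uses the same principle in an approximate form, for a single given Lipschitz initial condition. Integrating an equation to avoid differentiating the data is also the basis of weak-form identification \cite{MB}. The passage from small increments to a small derivative is the argument of Landau's inequality \cite{Landau}. The contribution here is to show that these ideas suffice for the theorem of \cite{CW}.

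\subsection{The Proof by Characteristics}
\label{sec:old}

The only proof of the theorem that I know is the one in the appendix of \cite{CW}. It proceeds by contradiction. A segment is selected on which $u_0$ is steep. A characteristic of one equation is issued from one end, a characteristic of the other equation from the other end, and the segment is required to make them meet at time $T$. The meeting time is then estimated. A second case bounds the time of the first shock from below.

That argument needs more than the stated hypotheses. Firstly, it uses $L_F$ as a bound on second derivatives of the flux. A twice differentiable Lipschitz flux can have an unbounded second derivative, and then characteristics can cross at arbitrarily small times. Secondly, it needs a whole segment on which $|u_0'|\ge\gamma$, whereas this inequality may hold only at isolated points.

For classical solutions there is also a quick uniqueness argument, in the spirit of \cite[Section 1]{CW}: if $\tilde u\equiv u$, then the two equations at $t=0$ give $E'(u_0)u_0'=0$. This yields no usable threshold. When $\tilde u\not\equiv u$, it only allows one to make the hypothesis vacuous by choosing $\delta$ below the actual mismatch. Training requires one $\delta$ for a whole class of candidate fluxes.

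Section \ref{sec:main} obtains such a threshold. Section \ref{sec:examples} shows that its dependence on the data cannot be dropped. The proofs are collected in the Appendix.

\section{Infer the Flux by Using the Mass Balance}
\label{sec:main}

This section states the inferrability theorem with explicit thresholds. It then comments on the second, auxiliary theorem of \cite{CW}.

\subsection{Approach}

Subtract the mass balances of the two models on an interval $[a,b]$. By \eqref{eq:speed}, the states at the ends change only by $O(T)$, so
\[
\int_a^b(\tilde u-u)(T,x)\,dx=T\big(E(u_0(a))-E(u_0(b))\big)+O(T^2).
\]
A mismatch of size $\delta$ therefore bounds every increment of $E$ on $J$ by $O(\delta/T+T)$. It remains to divide by a step $h$ over which $E'$ varies little.

\begin{theorem}
\label{thm:main}
In \eqref{eq:pde}, let $u_0$ be bounded and $L_u$-Lipschitz, and let $F,\tilde F$ be continuously differentiable and $L_F$-Lipschitz. Let $I$ be a compact interval of length $\ell$ whose image $J=u_0(I)$ has length $r>0$. Given $\epsilon>0$, choose $h\in(0,r/2]$ such that
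\begin{equation}
|E'(v)-E'(w)|<\frac{\epsilon}{2}\qquad\text{for all } v,w\in J \text{ with } |v-w|\le h,
\label{eq:h}
\end{equation}
and set
\begin{equation}
T=\frac{\epsilon h}{8L_uL_F^2},\qquad \delta=\frac{\epsilon hT}{4\ell}.
\label{eq:constants}
\end{equation}
If $|\tilde u(T,\cdot)-u(T,\cdot)|<\delta$ on $I$, then $|\tilde F'-F'|<\epsilon$ on $J$.
\end{theorem}

Appendix \ref{app:main} contains the proof. Three observations follow from the statement.

Firstly, it contains the theorem of \cite{CW}. Twice differentiable fluxes are continuously differentiable, and $h$ exists because $E'$ is uniformly continuous on the compact interval $J$. Let $I$ contain the support of $u_0$. Then $J\supseteq B_u$, and $r>0$ because $B_u$ is non-empty.

Secondly, the same $\delta$ and $T$ serve any class of $L_F$-Lipschitz fluxes with equicontinuous derivatives. For example, if $|F''|,|\tilde F''|\le K$, one can take
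\[
h=\min\Big\{\frac r2,\ \frac{\epsilon}{5K}\Big\}.
\]
With $K=L_F$, this covers the reading of the hypotheses used in the proof in \cite{CW}, uniformly in both fluxes. The theorem of \cite{CW} asserts no rate, and I have not optimized one. Here $\delta$ is of order $\epsilon^4$ and applies to all of $J$, while the characteristic argument suggests order $\epsilon$ on steep segments.

Thirdly, the slope condition that defines $B_u$ is unnecessary, as is the differentiability of $u_0$. The solutions need to be compared only at one time and on a bounded interval.

\subsection{Bounding the Mismatch by the Truncation Error}

Theorem 2 of \cite{CW} concerns a pre-training step and is independent of inferrability. I record it because its constant needs a correction. Let $u_0,\dots,u_M\in\mathbb R^N$ now denote the discrete gray-box states. Let the twin model advance by $\tilde u_i=\mathcal G_i\tilde u_{i-1}$ from $\tilde u_0=u_0$. In a weighted Euclidean norm, the solution mismatch and the integrated truncation error of \cite[Appendix]{CW} are
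\[
\mathcal M=\sum_{i=1}^M\|\tilde u_i-u_i\|^2,\qquad
\mathcal T=\sum_{i=1}^M\|\mathcal G_iu_{i-1}-u_i\|^2 .
\]

\begin{theorem}
\label{thm:trunc}
Let $0<\beta<1$, and suppose $\|\mathcal G_ia-\mathcal G_ib\|^2\le\beta\|a-b\|^2$ for all $i,a,b$. Then $\mathcal M\le(1-\sqrt\beta)^{-2}\,\mathcal T$. No smaller constant is valid for all $M$.
\end{theorem}

The proof, in Appendix \ref{app:trunc}, is the usual accumulation of local errors under a stable scheme. In particular, the smaller constant $(1-\beta)^{-1}$ stated in \cite{CW} does not hold. The qualitative conclusion, that $\mathcal T$ controls $\mathcal M$, is unaffected.

\section{Examples}
\label{sec:examples}

The thresholds \eqref{eq:constants} depend, through $h$, on the length $r$ and on the continuity of $E'$. Two examples show that neither dependence can be removed, even if the conclusion is required only on $B_u$. In both, $u_0$ is any initial condition allowed in Section \ref{sec:formulation}, $L_F=1$, and $F=0$, so the gray-box solution is stationary.

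\subsection{Initial Condition of Small Amplitude}

Take $\tilde F(w)=w$ and the initial condition $s\,u_0(x/s)$ with $s>0$. The scaling preserves $L_u$ and $\gamma$. The twin model translates the profile, so the mismatch never exceeds $2s\max|u_0|$. This tends to zero with $s$, although $\tilde F'-F'=1$.

\subsection{Flux with a Narrow Ripple}

Keep $u_0$ fixed and pick $v\in B_u$. Let $\psi$ be smooth and supported in $[-1,1]$, with $|\psi'|\le\psi'(0)=1$, and hence $|\psi|\le1$. For $0<s\le1$, take the smooth $1$-Lipschitz flux
\[
\tilde F(w)=s^2\,\psi\Big(\frac{w-v}{s^2}\Big).
\]
If $|k-v|\ge2s$, then $\tilde F$ vanishes within distance $s$ of $k$. Since $|\tilde F|\le s^2$, it follows that $|\tilde F(w)-\tilde F(k)|\le s|w-k|$ for all $w$. Thus \eqref{eq:level} below applies to $\tilde u$ at such levels $k$, with $c=s$. Every open interval of length $5s$ contains a rational level of this kind, so $\tilde u\le u_0+sL_ut+5s$. The lower bound is symmetric. Hence, for every $T$,
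\[
|\tilde u-u|\le(L_uT+5)\,s\quad\text{on }[0,T]\times\mathbb R,
\qquad\text{while}\quad \tilde F'(v)-F'(v)=1 .
\]
For $\epsilon\le1$, no single pair $\delta,T$ can therefore serve all smooth $1$-Lipschitz fluxes.

\section{Conclusions}

This article derives the inferrability theorem of Chen and Wang from one mass balance and one application of the mean value theorem. The argument by contradiction, the intersecting characteristics, the steep segment and the estimate of the shock time are no longer needed. The proof works under the hypotheses as originally stated, gives explicit thresholds, and reaches every value taken by the initial condition. Systems of equations, higher spatial dimensions and the effect of discretization on inferrability are not treated here.

\section{Appendix}

\subsection{Theorem \ref{thm:main}}
\label{app:main}

Proof:\\
On the right side of \eqref{eq:balance}, replace $u(t,a)$ and $u(t,b)$ by $u_0(a)$ and $u_0(b)$. By \eqref{eq:speed}, the error is at most $2\int_0^TL_F\cdot L_uL_Ft\,dt=L_uL_F^2T^2$. Doing the same for $\tilde u$ and subtracting gives
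\begin{equation}
T\,\big|E(u_0(a))-E(u_0(b))\big|\le\Big|\int_a^b(\tilde u-u)(T,x)\,dx\Big|+2L_uL_F^2T^2 .
\label{eq:key}
\end{equation}
This holds for almost all $a,b$, and hence for all $a,b$, because both sides are continuous.

Let $v\in J$. Since $h\le r/2$, there is $w\in J$ with $|v-w|=h$. Write $v=u_0(a)$ and $w=u_0(b)$ with $a,b\in I$. By the mean value theorem, \eqref{eq:key} and \eqref{eq:constants}, some $\zeta$ between $v$ and $w$ satisfies
\[
h\,|E'(\zeta)|=|E(v)-E(w)|\le\frac{\ell\delta}{T}+2L_uL_F^2T=\frac{\epsilon h}{2}.
\]
Then \eqref{eq:h} gives $|E'(v)|<|E'(\zeta)|+\epsilon/2\le\epsilon$.\hfill$\square$

\subsection{Properties \eqref{eq:balance} and \eqref{eq:speed}}
\label{app:facts}

An entropy solution is a bounded weak solution that is continuous in $t\ge0$ with values in $L^1_{\rm loc}$, equals $u_0$ at $t=0$, and satisfies
\[
\partial_t|u-k|+\partial_x\big[\operatorname{sgn}(u-k)\,(F(u)-F(k))\big]\le0
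\]
in distributions for every constant $k$. The following derivations are standard; the second is a special case of the cone argument of \cite{Kruzhkov}.

\medskip\noindent Proof:\\
Test the equation with approximations of the indicator of $[0,T]\times[a,b]$. This gives \eqref{eq:balance} whenever $a$ and $b$ are Lebesgue points of $x\mapsto\int_0^TF(u(t,x))\,dt$.

Next, fix $k$ and $c>0$ such that $|F(w)-F(k)|\le c|w-k|$ for all $w$. Averaging the equation and the entropy inequality gives $\eta_t+q_x\le0$, where
\[
\eta=(u-k)^+,\qquad q=\mathbf 1_{\{u>k\}}\,(F(u)-F(k)),\qquad |q|\le c\,\eta .
\]
For $n\in\mathbb N$, take the compactly supported Lipschitz test function
\[
\varphi(t,x)=\big(\min\{k-u_0(x),\ n-L_u|x|\}-cL_ut\big)^+,\qquad t\ge0 .
\]
It satisfies $\eta\varphi_t+q\varphi_x\le\eta\,(\varphi_t+c|\varphi_x|)\le0$ almost everywhere. The non-negative quantity $\int\eta\varphi\,dx$ is therefore non-increasing in time. It vanishes at $t=0$, so it vanishes for all $t$. Letting $n\to\infty$ yields
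\begin{equation}
u(t,x)\le k\qquad\text{for almost every $x$ with } u_0(x)+cL_ut<k .
\label{eq:level}
\end{equation}
With $c=L_F$ and all rational $k$, this gives $u\le u_0+L_uL_Ft$. The lower bound follows by applying the same argument to $-u$, whose flux is $w\mapsto-F(-w)$.\hfill$\square$

\subsection{Theorem \ref{thm:trunc}}
\label{app:trunc}

Proof:\\
Put $e_i=\|\tilde u_i-u_i\|$. Then $e_0=0$ and $e_i\le\sqrt\beta\,e_{i-1}+\|\mathcal G_iu_{i-1}-u_i\|$. The triangle inequality in $\mathbb R^M$ gives $\sqrt{\mathcal M}\le\sqrt\beta\sqrt{\mathcal M}+\sqrt{\mathcal T}$, which is the bound.

For sharpness, take $N=1$ with unit weight, $u_0=0$, $\mathcal G_ia=\sqrt\beta\,a$ and $u_i=\sqrt\beta\,u_{i-1}+1$. Then $\tilde u_i=0$, $\mathcal T=M$ and $u_i\to(1-\sqrt\beta)^{-1}$. Hence $\mathcal M/\mathcal T\to(1-\sqrt\beta)^{-2}$ as $M\to\infty$.\hfill$\square$

\end{document}
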